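\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of Local Stability for a Delayed HIV Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the local stability criteria of Rocha, Silva
and Torres for an HIV model with CTL response, positive parameters and
a constant incubation delay. One inequality for the characteristic
equation serves all three equilibria and all delays, and replaces both
the Routh--Hurwitz criterion and Rouch\'e's theorem. The same inequality
shows that the CTL equilibrium, whenever its coordinates are positive,
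is locally asymptotically stable for every delay. This answers a
question left open by those authors.

\medskip

\noindent\textbf{Keywords:} HIV modelling; incubation delay;
characteristic equation; local stability.

\noindent\textbf{MSC:} 34K20; 92D30.
\end{abstract}

% ----------------------

\section{Introduction}

Cell-level models of human immunodeficiency virus (HIV) infection
are used to decide when an infection dies out, when it persists,
and when it sustains an immune response. The model of Culshaw, Ruan and
Spiteri \cite{CRS} follows healthy $CD4^{+}$ T cells $x$, infected
cells $y$, and cytotoxic T lymphocytes (CTLs) $z$. Its CTL growth term
$cxyz$ involves healthy as well as infected cells.

Rocha, Silva and Torres \cite{RST} added an incubation delay $\tau$
to this model. Their main result, \cite[Theorems~1--3]{RST}, describes
the local stability of its three equilibria. For the infection-free
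equilibrium $E_0$ and the infected equilibrium $E_1$, they settle
$\tau=0$, exclude imaginary characteristic roots by a trigonometric
computation, and reach $\tau>0$ through Rouch\'e's theorem. For the CTL
equilibrium $E_2$, they apply the Routh--Hurwitz criterion at $\tau=0$
and pose the case of an arbitrary delay as an open question.

A quicker method is known for related models: one compares the moduli
of the two sides of the characteristic equation, at each equilibrium
in turn. See, e.g., Hou and Tian \cite[Section~3.1]{HT} and, on the
imaginary axis, Rodrigues, Silva, Torres and Maurer
\cite[proof of Theorem~2.1]{RSTM}. These are the closest arguments known
to us. The method carries over to $E_0$ and $E_1$. At the CTL equilibrium,
however, both papers use a factorization that the term $cxyz$ destroys
(Remark~\ref{rem:compare}).

Here we keep the idea of comparing the two sides, but write the
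undelayed side as a \emph{sum} of terms with nonnegative real part
on the right half-plane. Such terms are the positive real functions of
circuit theory \cite{Brune}, although no result of that theory is needed.
After recalling the model (Section~\ref{sec:model}), we obtain in this
way a single estimate for all three equilibria. It gives
\cite[Theorems~1--3]{RST} in full and extends the third theorem to every
$\tau\geq 0$ (Section~\ref{sec:stab}). The only result we quote is the
principle of linearized stability, on which \cite{RST} also rests.
Section~\ref{sec:conc} contains our conclusions.

% ----------------------

\section{Model with incubation delay $\tau$}
\label{sec:model}

Throughout, $\lambda,d,\beta,a,p,c,h$ are positive constants
and $\tau\geq 0$. The system studied in \cite{RST} is
\begin{equation}
\label{eq:model}
\begin{cases}
\dot{x}(t)=\lambda-dx(t)-\beta x(t)y(t),\\
\dot{y}(t)=\beta x(t-\tau)y(t-\tau)-ay(t)-py(t)z(t),\\
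\dot{z}(t)=cx(t)y(t)z(t)-hz(t),
\end{cases}
\end{equation}
with phase space $C([-\tau,0],\R^3)$. Here $\lambda$ is the supply of
healthy cells, $d$, $a$ and $h$ are death rates, and $\beta$, $p$ and $c$
measure infection, killing by CTLs and CTL activation. Define the thresholds
\[
\sigma_0=\beta\lambda-ad,
\qquad
\sigma_1=\beta(\lambda c-\beta h)-acd=c\sigma_0-\beta^2h .
\]
The equilibria under study are
\[
E_0=\left(\frac{\lambda}{d},\,0,\,0\right),\qquad
E_1=\left(\frac{a}{\beta},\,\frac{\sigma_0}{\beta a},\,0\right),\qquad
E_2=\left(\frac{\lambda c-\beta h}{cd},\,
\frac{dh}{\lambda c-\beta h},\,\frac{\sigma_1}{cdp}\right).
\]
We consider $E_1$ when $\sigma_0>0$ and $E_2$ when $\sigma_1>0$.
The latter condition forces $\lambda c>\beta h$, and it holds exactly
when $E_2$ has positive coordinates.

% ----------------------

\section{Local asymptotic stability}
\label{sec:stab}

We use the principle of linearized stability in the following form
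(see \cite[Chapter~VII]{DGVW} or \cite[Chapter~4]{Smith}).
Let $E$ be an equilibrium of $\dot{u}(t)=f(u(t),u(t-\tau))$,
where $f\colon\R^n\times\R^n\to\R^n$ is smooth. Let $A_1$ and $A_2$ be the
Jacobian matrices of $f$ at $(E,E)$ in its first and second argument, and put
\[
\Delta(s)=\det\left(sI-A_1-e^{-s\tau}A_2\right).
\]
If every root of $\Delta$ has negative real part, then $E$ is locally
asymptotically stable. If some root has positive real part, then $E$ is
unstable. As in \cite{RST}, a \emph{critical case} means that $0$ is a root
and all other roots have negative real part.

Let $(\bar{x},\bar{y},\bar{z})$ be any equilibrium of \eqref{eq:model}
with nonnegative coordinates, and set
\[
k=a+p\bar{z}>0,\qquad r=h-c\bar{x}\bar{y}.
\]
Then
\[
\Delta(s)=
\begin{vmatrix}
s+d+\beta\bar{y} & \beta\bar{x} & 0\\
-\beta\bar{y}e^{-s\tau} & s+k-\beta\bar{x}e^{-s\tau} & p\bar{y}\\
-c\bar{y}\bar{z} & -c\bar{x}\bar{z} & s+r
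\end{vmatrix}.
\]
We expand along the last column. The minor of $p\bar{y}$ is
$-c\bar{x}\bar{z}(s+d)$, and the last equation of \eqref{eq:model} gives
$c\bar{x}\bar{y}\bar{z}=h\bar{z}$. Hence
\begin{equation}
\label{eq:Delta}
\Delta(s)=(s+r)\Bigl[(s+d+\beta\bar{y})(s+k)
-\beta\bar{x}(s+d)e^{-s\tau}\Bigr]+ph\bar{z}\,(s+d).
\end{equation}
The hypotheses of the next lemma say that neither infected cells nor CTLs
have a positive net growth rate per cell at the equilibrium.

\begin{lemma}
\label{lem:key}
If $\beta\bar{x}\leq k$ and $r\geq 0$, then, for every $\tau\geq0$,
the function $\Delta$ has no root $s\neq 0$ with $\re s\geq 0$.
\end{lemma}

\begin{proof}
Let $s$ be such a root. Dividing \eqref{eq:Delta} by $(s+d)(s+r)\neq0$ gives
\begin{equation}
\label{eq:key}
s+k+\beta\bar{y}\,\frac{s+k}{s+d}+\frac{ph\bar{z}}{s+r}
=\beta\bar{x}\,e^{-s\tau}.
\end{equation}
The right side has modulus at most $k$. If $\bar{y}=0$, then $\bar{z}=0$,
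and the left side has modulus $|s+k|>k$. If $\bar{y}>0$, then the left side
has real part greater than $k$, because
\[
\re s\geq 0,\qquad
\re\frac{1}{s+r}\geq 0,\qquad
\re\frac{s+k}{s+d}=\frac{|s|^2+(k+d)\re s+kd}{|s+d|^2}>0 .
\]
In both cases \eqref{eq:key} is impossible.
\end{proof}

It remains to read off the signs of $\beta\bar{x}-k$, $r$ and $\Delta(0)$
at each equilibrium. The two instability arguments below are those
of \cite{RST}.

\subsection{Local stability of the infection-free equilibrium $E_0$}

\begin{theorem}
\label{thm:E0}
Let $\tau\geq0$. The equilibrium $E_0$ is
(i) locally asymptotically stable if $\sigma_0<0$;
(ii) unstable if $\sigma_0>0$;
(iii) in a critical case if $\sigma_0=0$.
\end{theorem}

\begin{proof}
Here $\beta\bar{x}-k=\sigma_0/d$, $r=h$ and $\Delta(0)=-h\sigma_0$,
so Lemma~\ref{lem:key} gives (i) and (iii). If $\sigma_0>0$, then
$\Delta(0)<0$, while $\Delta(s)\to+\infty$ as $s\to+\infty$ on the real
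axis. Thus $\Delta$ has a positive root.
\end{proof}

\subsection{Local stability of the infected equilibrium $E_1$}

\begin{theorem}
\label{thm:E1}
Let $\tau\geq0$ and $\sigma_0>0$. The equilibrium $E_1$ is
(i) locally asymptotically stable if $\sigma_1<0$;
(ii) unstable if $\sigma_1>0$.
\end{theorem}

\begin{proof}
Here $\beta\bar{x}=k=a$, $r=-\sigma_1/\beta^2$ and $\Delta(0)=r\sigma_0$,
so Lemma~\ref{lem:key} gives (i). Since $\bar{z}=0$, the number $-r$ is
a root of \eqref{eq:Delta}, and it is positive if $\sigma_1>0$.
\end{proof}

The additional hypothesis $\lambda c>\beta h$ of \cite[Theorem~2]{RST}
is not needed.

\subsection{Local stability of the CTL equilibrium $E_2$}

For $\tau=0$, the next statement is \cite[Theorem~3]{RST}.
For $\tau>0$, it answers question (i) of \cite[Section~6]{RST}.

\begin{theorem}
\label{thm:E2}
If $\sigma_1>0$, then $E_2$ is locally asymptotically stable
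for every $\tau\geq0$.
\end{theorem}

\begin{proof}
Since $\bar{y},\bar{z}>0$, the last two equations of \eqref{eq:model} give
$\beta\bar{x}=k$ and $r=0$. So Lemma~\ref{lem:key} applies,
and $\Delta(0)=phd\bar{z}\neq0$.
\end{proof}

\begin{remark}
\label{rem:compare}
In \cite{HT,RSTM}, CTL growth does not depend on the healthy cells.
The analogue of $s+d+\beta\bar{y}$ is then a factor of the whole undelayed
part of the characteristic function, and its modulus is compared with
that of $s+d$. At $E_2$ this factor is missing, because the last term of
\eqref{eq:Delta} contains $s+d$ in its place. Taking real parts in
\eqref{eq:key} requires no common factor, since real parts add.
\end{remark}

\begin{remark}
\label{rem:imag}
Theorem~\ref{thm:E2} may seem to conflict with the purely imaginary roots
reported in \cite[Remark~4]{RST}. For $\lambda=p=1$, $d=c=h=1/10$,
$\beta=1/2$ and $a=1/5$, the substitution $s=iw$ leads there to
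\[
w^6-0.42\,w^4+0.3462\,w^2+0.000529=0 .
\]
The roots exhibited in that remark are imaginary values of $w$, whereas
a characteristic root on the imaginary axis requires a real $w$. There is
no real solution, because the left side equals
$w^2(w^2-0.21)^2+0.3021\,w^2+0.000529$.
\end{remark}

% ----------------------

\section{Conclusion}
\label{sec:conc}

The local stability theorems of \cite{RST} follow from one determinant,
\eqref{eq:Delta}, and one estimate, Lemma~\ref{lem:key}. The estimate uses
the delay only through the bound $|e^{-s\tau}|\leq1$ for $\re s\geq0$.
For this reason the case $\tau=0$ needs no separate treatment, and no root
has to be followed as $\tau$ varies. In particular, no incubation delay
can destabilize a positive CTL equilibrium.

Our results are local. We have not addressed the global attractivity
of $E_2$, nor the two questions on optimal control raised
in \cite[Section~6]{RST}.

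% ----------------------

\begin{thebibliography}{9}

\bibitem{Brune}
O. Brune,
\emph{Synthesis of a finite two-terminal network whose driving-point
impedance is a prescribed function of frequency},
J. Math. and Phys. 10 (1931), 191--236.

\bibitem{CRS}
R. V. Culshaw, S. Ruan and R. J. Spiteri,
\emph{Optimal HIV treatment by maximising immune response},
J. Math. Biol. 48 (2004), no.~5, 545--562.

\bibitem{DGVW}
O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel and H.-O. Walther,
\emph{Delay Equations: Functional-, Complex-, and Nonlinear Analysis},
Springer, New York, 1995.

\bibitem{HT}
S. Hou and X. Tian,
\emph{Stability and Hopf bifurcation analysis of an HIV infection model with
latent reservoir, immune impairment and delayed CTL immune response},
preprint, 2025. arXiv:2503.21143

\bibitem{RST}
D. Rocha, C. J. Silva and D. F. M. Torres,
\emph{Stability and optimal control of a delayed HIV model},
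Math. Methods Appl. Sci. 41 (2018), no.~6, 2251--2260.
arXiv:1609.07654 (we follow the numbering of the arXiv version)

\bibitem{RSTM}
F. Rodrigues, C. J. Silva, D. F. M. Torres and H. Maurer,
\emph{Optimal control of a delayed HIV model},
Discrete Contin. Dyn. Syst. Ser. B 23 (2018), no.~1, 443--458.
arXiv:1708.06451

\bibitem{Smith}
H. Smith,
\emph{An Introduction to Delay Differential Equations with Applications
to the Life Sciences},
Springer, New York, 2011.

\end{thebibliography}

\end{document}
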